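# Ordering Metropolized backward samplers one time step at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional sequential Monte Carlo selects its new trajectory in a backward pass through the particles. Corenflos (2026) proved that forced moves in this pass raise the update rate and lower the lag-one autocovariances at every time step. We give a shorter, self-contained proof of the full theorem. We pass from backward sampling to any of the other selection rules by changing one time step at a time, starting from the last. Each change is followed only by independent draws, so its effect is decided by comparing off-diagonal probabilities. This one comparison gives all the inequalities of the theorem. The proof uses no ancestor indices, no reversibility of the sampler, and no covariance bounds for the individual kernels.

**Key words and phrases:** Backward sampling, conditional sequential Monte Carlo, forced move, particle Gibbs, Peskun ordering.

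## 1. Introduction

### 1.1 Backward sampling and its Metropolized variants

Conditional sequential Monte Carlo (CSMC; Andrieu, Doucet and Holenstein, 2010) updates a *reference* trajectory of length $T$ in two passes. The forward pass adds $N-1$ particles to each state of the reference, and the backward pass selects one particle at each time. The classical selection rules are ancestral tracing (AT) and backward sampling (BS; Whiteley, 2010).

The *forced move* (Liu, 1996; Chopin and Singh, 2013) makes the reference less likely to be selected again. Using it at the final time of BS gives the rule FM-BS. Corenflos (2026) introduced two rules which use it throughout the backward pass: Metropolized backward sampling (M-BS) and its coupled version (CM-BS).

### 1.2 The ordering of the selection rules

Theorem 1 of Corenflos (2026) compares the update rates and lag-one autocovariances of these rules at any fixed time. It states that M-BS and CM-BS improve on FM-BS, which improves on BS, which improves on AT.

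His proof, the only one known to us, has three stages. First, covariance bounds are established for the forced move and for a coupling kernel (his Lemmas 1 and 2). Second, the law of the selected indices is derived from an extended distribution on particles and genealogies, and the sampler is shown to be reversible (his Lemmas 3 and 4 and Proposition 1). Third, a recursion for quadratic forms is obtained. Its remainder terms are signed rule by rule, and the ordering is carried backwards in time by an induction over all test functions.

### 1.3 Contributions

We replace the covariance bounds, the recursion and the induction by one observation. Suppose that two rules differ only at time $s$, and that both use BS for the rest of the backward pass. The indices of the reference and of the output then move independently after time $s$ has been treated. The expected product of a function at the two indices at a time $t\le s$ is therefore the expected product of another function at time $s$. Since the marginal laws are fixed, the rule with more mass off the diagonal at time $s$ has the smaller product.

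All five rules are connected to BS by changes of this kind (Proposition 1), and FM-BS is the first stop on the way from BS to M-BS or CM-BS. The theorem follows under its original assumptions (Theorem 1). The only fact needed about the forward pass comes from one factorization, in which the genealogy does not appear (Lemma 2). Appendix A contains all the proofs, which use no outside result.

### 1.4 Related work

The theorem and the form of the backward pass are due to Corenflos (2026), and we keep his way of deducing update rates by summing over indicator functions. The comparison of BS with AT goes back to Chopin and Singh (2015, Theorem 10). Rules which use BS at some times and AT at others appear in Chopin and Singh (2013). That the reference is a backward Markov chain given the particles is also known; see the duality formula of Del Moral, Kohn and Patras (2016).

Comparing off-diagonal probabilities through a mean squared difference is the argument behind the ordering of Peskun (1973); see Tierney (1998, Lemma 3). Corenflos applies it to each kernel separately, whereas we apply it once, to the joint law of the two indices.

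Our interpolation is a discrete-time counterpart of the proof of Liggett's comparison between exclusion and independent particles (Liggett, 1985, Chapter VIII, Proposition 1.7). Giardinà, Redig and Vafayi (2010, Theorem 1) extended that proof to attracting particles. Those results concern symmetric walks in continuous time, and we borrow only their idea.

## 2. Conditional SMC and selection rules

### 2.1 Feynman–Kac models and the sampler

Write $[n]=\{1,\dots,n\}$, and fix $T\ge1$ and $N\ge2$. All densities are taken with respect to a $\sigma$-finite measure on a measurable space $\mathsf X$. An initial density $m_1$, transition densities $m_t$ and potentials $g_t:\mathsf X\to(0,\infty)$ define the target

$$
\pi(x_{1:T})=\frac1Z\,m_1(x_1)\prod_{t=2}^T m_t(x_{t-1},x_t)\prod_{t=1}^T g_t(x_t),\qquad 0<Z<\infty. \tag{1}
$$

For particle positions $\mathbf x=(x_t^n)_{t\in[T],n\in[N]}$, define

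$$
S_t=\sum_n g_t(x_t^n),\qquad W_t^n=\frac{g_t(x_t^n)}{S_t},\qquad \eta_1=m_1,\qquad \eta_{t+1}=\sum_i W_t^i\,m_{t+1}(x_t^i,\cdot).
$$

For $t<T$, the backward-sampling probabilities $B_t(\cdot\mid j)$ are given by

$$
W_t^i\,m_{t+1}(x_t^i,x_{t+1}^j)=\eta_{t+1}(x_{t+1}^j)\,B_t(i\mid j). \tag{2}
$$

If $\eta_{t+1}(x_{t+1}^j)=0$, both sides vanish and we set $B_t(i\mid j)=W_t^i$. To treat the final time like the others, we also set $B_T(i\mid j)=W_T^i$.

A *selection rule* is a family of Markov kernels $K_{t,j,j'}$ on $[N]$, indexed by $t\in[T]$ and $j,j'\in[N]$, which depend measurably on $\mathbf x$ and satisfy

$$
\sum_i B_t(i\mid j)\,K_{t,j,j'}(i,i')=B_t(i'\mid j'),\qquad i'\in[N]. \tag{3}
$$

**Algorithm 1 (CSMC).** The inputs are a reference $x_{1:T}$ and a selection rule.

- (a) Choose $b_{1:T}$ uniformly in $[N]^T$, and put $b_{T+1}=l_{T+1}=1$.
- (b) For $t=1,\dots,T$, put $x_t^{b_t}=x_t$ and sample the particles $x_t^n$, $n\ne b_t$, independently from $\eta_t$.
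- (c) For $t=T,\dots,1$, sample $l_t\sim K_{t,b_{t+1},l_{t+1}}(b_t,\cdot)$.
- (d) Output $\tilde x_t=x_t^{l_t}$ for $t\in[T]$.

This is Algorithm 1 of Corenflos (2026), whose final kernel $K_T$ is our $K_{T,1,1}$. He samples from the mixture $\eta_t$ by first choosing a component, called the ancestor. Step (c) never reads these choices, so we do not record them.

### 2.2 The five rules

Let $\mathbf p$ and $\mathbf q$ be probability vectors on $[N]$. Write $I$ for the identity kernel and $G_{\mathbf q}$ for the Gibbs kernel, all of whose rows equal $\mathbf q$. The forced move has off-diagonal entries

$$
F_{\mathbf q}(i,i')=\frac{q_{i'}}{\max\{1-q_i,\,1-q_{i'}\}},\qquad i'\ne i. \tag{4}
$$

The denominator lies in $[1/2,1]$. In row $i$, these entries sum to at most $\sum_{i'\ne i}q_{i'}/(1-q_i)=1$ if $q_i<1$, and to zero if $q_i=1$. The diagonal receives the remaining mass. For a nonnegative vector $\mathbf u\ne\mathbf 0$, we define $F_{\mathbf u}$ by first normalizing $\mathbf u$, and we put $F_{\mathbf 0}=I$.

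The coupling kernel is

$$
C_{\mathbf p,\mathbf q}(i,\cdot)=\mathbf q+q_i\{F_{\mathbf u}(i,\cdot)-\delta_i\},\qquad \mathbf u=(p_1q_1,\dots,p_Nq_N). \tag{5}
$$

It samples from $\mathbf q$ and then applies $F_{\mathbf u}$ if the result is $i$.

With $\mathbf p=B_t(\cdot\mid j)$ and $\mathbf q=B_t(\cdot\mid j')$, the five rules choose $K_{t,j,j'}$ as follows. Note that $\mathbf p=\mathbf q$ when $t=T$ or $j=j'$.

| Rule | $t=T$ | $t<T,\ j=j'$ | $t<T,\ j\ne j'$ |
|---|---|---|---|
| AT | $G_{\mathbf q}$ | $I$ | $G_{\mathbf q}$ |
| BS | $G_{\mathbf q}$ | $G_{\mathbf q}$ | $G_{\mathbf q}$ |
| FM-BS | $F_{\mathbf q}$ | $G_{\mathbf q}$ | $G_{\mathbf q}$ |
| M-BS | $F_{\mathbf q}$ | $F_{\mathbf q}$ | $G_{\mathbf q}$ |
| CM-BS | $F_{\mathbf q}$ | $F_{\mathbf q}$ | $C_{\mathbf p,\mathbf q}$ |

We call a rule *repulsive* if $K_{t,j,j'}(i,i')\ge B_t(i'\mid j')$ for all $t,j,j'$ and all $i\ne i'$. We call it *attractive* if the reverse inequalities hold.

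**Lemma 1.** *The five rules satisfy (3). M-BS and CM-BS are repulsive, and AT is attractive.*

These properties, noted for $F$ by Liu (1996) and for $C$ by Corenflos (2026), can be read off (4) and (5). We use nothing else about these two kernels.

## 3. Validity

From now on, $x_{1:T}\sim\pi$. A subscript $\mathbf x$ on $\mathbb P$ or $\mathbb E$ denotes conditioning on the particle positions, and a superscript names the selection rule.

**Lemma 2.** *For every selection rule, the conditional law of the indices is*

$$
\mathbb P_{\mathbf x}(b_{1:T},l_{1:T})=\prod_{t=1}^T B_t(b_t\mid b_{t+1})\,K_{t,b_{t+1},l_{t+1}}(b_t,l_t). \tag{6}
$$

*Under this law, $b_{1:T}$ and $l_{1:T}$ are each distributed as the backward Markov chain with transitions $B_T,\dots,B_1$. In particular, $\tilde x_{1:T}\sim\pi$.*

A selection rule is thus a coupling of two copies of a Markov chain on $[N]$, and BS is the independent coupling.

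## 4. Comparison of the selection rules

### 4.1 Changing one time step

For a rule $R$ and $s\in[T+1]$, let $R[s]$ be the rule which follows $R$ at times $T,\dots,s$ and BS at times $s-1,\dots,1$. It satisfies (3), because that condition concerns each time separately. By construction,

$$
R[1]=R,\qquad R[T+1]=\text{BS},\qquad \text{M-BS}[T]=\text{CM-BS}[T]=\text{FM-BS}. \tag{7}
$$

**Proposition 1.** *Fix $\mathbf x$, $t\in[T]$ and $\varphi:[N]\to\mathbb R$. The sequence*

$$
s\longmapsto \mathbb E_{\mathbf x}^{R[s]}\{\varphi(b_t)\varphi(l_t)\},\qquad s\in[T+1],
$$

*is nondecreasing if $R$ is repulsive, and nonincreasing if $R$ is attractive.*

The rules $R[s]$ and $R[s+1]$ differ only at time $s$, and both finish the pass with BS. The observation of Section 1.3 therefore applies to them.

### 4.2 Update rates and autocovariances

Reading Proposition 1 at $s=1$, $T$ and $T+1$ gives the theorem. For update rates we assume, as Corenflos does, that the diagonal of $\mathsf X^2$ is measurable, so that they are defined. The particles need not be distinct.

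**Theorem 1** (Corenflos, 2026). *Let $R$ be either M-BS or CM-BS, and let $t\in[T]$. Every measurable $f:\mathsf X\to\mathbb R$ with $\mathbb E\{f(x_t)^2\}<\infty$ satisfies*

$$
\begin{aligned}
\mathbb E^{R}\{f(x_t)f(\tilde x_t)\}&\le\mathbb E^{\text{FM-BS}}\{f(x_t)f(\tilde x_t)\}\\
&\le\mathbb E^{\text{BS}}\{f(x_t)f(\tilde x_t)\}\le\mathbb E^{\text{AT}}\{f(x_t)f(\tilde x_t)\}.
\end{aligned}
$$

*The update rates satisfy*

$$
\mathbb P^{R}(\tilde x_t\ne x_t)\ge\mathbb P^{\text{FM-BS}}(\tilde x_t\ne x_t)\ge\mathbb P^{\text{BS}}(\tilde x_t\ne x_t)\ge\mathbb P^{\text{AT}}(\tilde x_t\ne x_t).
$$

## 5. Illustration

A small example shows why each change has to be followed by independent draws. Take $N=T=3$, $\mathsf X=\{-1,0,1\}$ and constant potentials. Let $x_1$ and $x_3$ be independent and uniform, and let $x_2=|x_1|$. Condition on the particles being $(1,-1,0)$ at time 1 and $(1,0,0)$ at time 2. Then $B_3$ and $B_2$ are uniform, while

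$$
B_1(\cdot\mid1)=(\tfrac12,\tfrac12,0),\qquad B_1(\cdot\mid2)=B_1(\cdot\mid3)=(0,0,1).
$$

The product $x_1\tilde x_1$ vanishes outside the event $A=\{b_2=l_2=1\}$. Given $A$, its mean is $1$, $0$ or $-1$ according as the kernel at time 1 is the identity, the Gibbs kernel or the forced move.

Under AT, $A$ has probability $\frac13\cdot\frac13+\frac23\cdot\frac19=\frac5{27}$. Under M-BS and CM-BS we always have $b_3\ne l_3$, and $A$ has probability $1/9$ and $0$ respectively. Hence:

| Rule | M-BS | CM-BS | FM-BS | BS | AT |
|---|---|---|---|---|---|
| $\mathbb E_{\mathbf x}(x_1\tilde x_1)$ | $-1/9$ | $0$ | $0$ | $0$ | $5/27$ |

These values agree with Proposition 1. However, CM-BS has a larger product than M-BS, although each of its kernels is at least as large off the diagonal. Off-diagonal domination at all times is therefore not enough to order two arbitrary rules given the particles.

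## 6. Discussion

The increments of the sequence in Proposition 1 are the terms that would appear if the recursion of Corenflos (2026) were unrolled. Viewing each as the difference between two valid samplers makes it unnecessary to compute them, and treats the identity, the forced move and the coupling kernel together.

The argument also orders the intermediate rules: extending the forced moves one step further back never worsens either criterion. It covers every repulsive or attractive rule satisfying (3), whether or not the resulting sampler is reversible.

The forward pass enters only through the conditional law of $b_{1:T}$. For general resampling schemes and potentials of two states, with ancestor sampling of the reference, Corenflos (2026, Appendix C) shows that this law has the same product form given the positions and the ancestors. Our comparison then applies with that conditioning. We do not settle his open questions on functions of the whole trajectory or on the unconditional comparison of M-BS with CM-BS.

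## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B* **72** 269–342.

Chopin, N. and Singh, S. S. (2013). On the particle Gibbs sampler. arXiv:1304.1887v1.

Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. *Bernoulli* **21** 1855–1883.

Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.

Del Moral, P., Kohn, R. and Patras, F. (2016). On particle Gibbs samplers. *Ann. Inst. Henri Poincaré Probab. Stat.* **52** 1687–1733.

Giardinà, C., Redig, F. and Vafayi, K. (2010). Correlation inequalities for interacting particle systems with duality. *J. Stat. Phys.* **141** 242–263.

Liggett, T. M. (1985). *Interacting Particle Systems*. Springer, New York.

Liu, J. S. (1996). Peskun's theorem and a modified discrete-state Gibbs sampler. *Biometrika* **83** 681–682.

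Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.

Whiteley, N. (2010). Discussion of "Particle Markov chain Monte Carlo methods". *J. R. Stat. Soc. Ser. B* **72** 306–307.

## Appendix A: Proofs

**Proof of Lemma 1.** Condition (3) reads $\mathbf pK=\mathbf q$. It is clear for $G_{\mathbf q}$, and for $I$ when $\mathbf p=\mathbf q$. By (4), $q_iF_{\mathbf q}(i,i')$ is symmetric in $(i,i')$, so $\mathbf qF_{\mathbf q}=\mathbf q$. Hence also $\mathbf uF_{\mathbf u}=\mathbf u$, and (5) gives $\mathbf pC_{\mathbf p,\mathbf q}=\mathbf q+\mathbf uF_{\mathbf u}-\mathbf u=\mathbf q$.

For $i\ne i'$, the entry $(i,i')$ is $0$ for $I$, equal to $q_{i'}$ for $G_{\mathbf q}$, and at least $q_{i'}$ in (4) and (5). ∎

**Proof of Lemma 2.** By steps (a) and (b), the pair $(\mathbf x,b_{1:T})$ has density

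$$
\frac{\pi(x_1^{b_1},\dots,x_T^{b_T})}{N^T}\prod_{t=1}^T\prod_{n\ne b_t}\eta_t(x_t^n)
=\Bigl\{\frac1{ZN^T}\prod_{t=1}^T S_t\prod_{n=1}^N\eta_t(x_t^n)\Bigr\}\prod_{t=1}^T B_t(b_t\mid b_{t+1}).
$$

To obtain the equality, substitute $g_t(x_t^{b_t})=S_tW_t^{b_t}$ in (1) and apply (2) for each $t<T$. The expression in braces depends only on $\mathbf x$, so the last product is the conditional law of $b_{1:T}$. Step (c) then gives (6).

Summing (6) over $b_1,b_2,\dots,b_T$ in that order, using (3) each time, leaves $\prod_t B_t(l_t\mid l_{t+1})$. Thus $(\mathbf x,l_{1:T})$ has the same law as $(\mathbf x,b_{1:T})$, and $\tilde x_{1:T}\sim\pi$. ∎

**Proof of Proposition 1.** Fix $s\in[T]$ and compare $R[s]$ with $R[s+1]$. If $s<t$, then $l_t$ is drawn before the two rules differ, and the expectations are equal.

Suppose that $s\ge t$. Let $h(i)$ be the mean of $\varphi$ at time $t$ for the backward chain with transitions $B_{s-1},\dots,B_t$ started from $i$ at time $s$. In particular, $h=\varphi$ if $s=t$. Under either rule, the factor of (6) at each time $r<s$ is $B_r(b_r\mid b_{r+1})B_r(l_r\mid l_{r+1})$. Given $(b_s,l_s)$, the variables $\varphi(b_t)$ and $\varphi(l_t)$ are therefore independent, with means $h(b_s)$ and $h(l_s)$. Since $b_s$ and $l_s$ have the same law by Lemma 2,

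$$
\begin{aligned}
\mathbb E_{\mathbf x}\{\varphi(b_t)\varphi(l_t)\}&=\mathbb E_{\mathbf x}\{h(b_s)h(l_s)\}\\
&=\mathbb E_{\mathbf x}\{h(b_s)^2\}-\tfrac12\,\mathbb E_{\mathbf x}\bigl[\{h(b_s)-h(l_s)\}^2\bigr].
\end{aligned}
$$

The triple $(b_s,b_{s+1},l_{s+1})$ has the same law under both rules, so the first term on the last line is common to them. Given this triple, if $R$ is repulsive, every value $l_s\ne b_s$ is at least as likely under $R[s]$ as under $R[s+1]$. The value $l_s=b_s$ contributes nothing to the squared difference. The mean squared difference is therefore at least as large under $R[s]$, which is the claim. If $R$ is attractive, the inequality is reversed. ∎

**Proof of Theorem 1.** By Lemma 1, Proposition 1 and (7), for every $\mathbf x$ and $\varphi$ the quantity $\mathbb E_{\mathbf x}\{\varphi(b_t)\varphi(l_t)\}$ is nondecreasing along the list $R$, FM-BS, BS, AT.

The choice $\varphi(i)=f(x_t^i)$ orders $\mathbb E_{\mathbf x}\{f(x_t)f(\tilde x_t)\}$. The choice $\varphi(i)=\mathbf 1\{x_t^i=z\}$, with the resulting inequalities summed over the distinct values $z$ among $x_t^1,\dots,x_t^N$, orders $\mathbb P_{\mathbf x}(\tilde x_t=x_t)$.

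It remains to integrate over $\mathbf x$, whose law is the same for all rules. The product $f(x_t)f(\tilde x_t)$ is integrable by the Cauchy–Schwarz inequality, because $\tilde x_{1:T}\sim\pi$. ∎
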